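# Near-parametric convergence rates and adaptive estimation in polynomial time for concave log-likelihoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider models whose log-likelihood is concave and Lipschitz in a parameter ranging over a convex body in $\mathbb R^m$. From $n$ i.i.d. observations of such a model, we construct an estimator with squared Hellinger risk at most $Cm(1+\log^*m)/n$. Here $C$ is an absolute constant and $\log^*$ is the iterated logarithm. Given a separation oracle for the body, and values, supergradients and Lipschitz bounds for the log-likelihood, the estimator uses polynomially many real arithmetic operations. The inner and outer radii of the body and the Lipschitz bounds enter only the running time, through their logarithms. Under the same assumptions, maximum likelihood and the flat-prior posterior can have constant error at every large sample size, already for $m=3$. For finitely many models the estimator is adaptive, with a Kullback–Leibler approximation term. Applications include logistic and softmax regression with an arbitrary unknown design.

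## 1. Introduction

A model with $m$ parameters is expected to be estimable with squared Hellinger error of order $m/n$. Adaptive estimation builds on this: given several models, one hopes for the best balance between approximation error and dimension. Yang and Barron (1998) proved such bounds for penalized likelihood. Huang (2004) obtained them for posteriors from sieve priors, following the general theories of Ghosal, Ghosh and van der Vaart (2000) and Shen and Wasserman (2001). In Huang's results a model costs $m\log A$, where $A$ comes from a sup-norm covering condition. In the examples, $A$ depends on the basis and on a bound for the log-density, and it produces a logarithmic loss for the Haar basis. Rate-exact priors for smoothness classes were later given by Hoffmann, Rousseau and Schmidt-Hieber (2015) and Gao and Zhou (2016).

All of Huang's examples have a concave log-likelihood, as do most models that are fitted by convex optimization. This suggests asking whether concavity alone gives a procedure that is both computable and accurate.

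The published results known to us leave this open. Finite-sample bounds for maximum likelihood need regularity conditions; see Spokoiny (2012). Estimators built from tests need metric entropy bounds [Le Cam (1973), Birgé (2006)]. The $\rho$-estimators of Baraud, Birgé and Sart (2017) attain $m\log(en/m)/n$ on classes of VC dimension of order $m$. These classes include regression in one-parameter exponential families with any design [Baraud and Chen (2022)], but there is no general polynomial-time guarantee. Compton, Lugosi, Mourtada, Qian and Zhivotovskiy (2026) obtain $m/n$ for mixtures of $m$ known densities by a covering argument. Compton and Li (2026) develop minimum-distance estimators for Hellinger loss for classes such as Gaussian mixtures. For logistic regression, the bound of Foster, Kale, Luo, Mohri and Sridharan (2018) contains the logarithms of $n$ and of the parameter norm.

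We show that concavity is enough, up to a factor $1+\log^*m$. Here $\log^*x$ is the number of applications of $\log_2$ needed to bring $x$ to $1$ or below, so $\log^*x\le5$ for $x\le2^{65536}$. The closest result in spirit is by Diakonikolas, Kane and Tzamos (2021). They learn noisy halfspaces in polynomial time from a polynomial number of observations that does not depend on the bit length of the data.

The setup is as follows. The observations $Z_1,\dots,Z_n$, $n\ge2$, are i.i.d. with density $f_*$ with respect to a $\sigma$-finite measure $\mu$. We write
$$
h^2(f,g)=1-\int\sqrt{fg}\,d\mu,\qquad D(f\|g)=\int f\log(f/g)\,d\mu .
$$
The models are $\mathcal F_j=\{f_{\theta,j}:\theta\in\Theta_j\}$, $j\in J$, with $\Theta_j\subset\mathbb R^{m_j}$ and $m_j\ge1$. They carry weights $C_j\ge0$ with $\sum_je^{-C_j}\le1$. We do not assume that $f_*$ lies in any of them. Put
$$
m_j^*=m_j(1+\log^*m_j).
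$$

The difficulty is that a few observations can be overfitted by an arbitrarily large amount. At any parameter value, Helly's theorem identifies $m+1$ blocks of observations outside which the average overfit is only logarithmic in the average misfit. We remove these blocks and repeat, obtaining a small number of layers. Tempering each layer at its own level gives a likelihood whose supergradient either separates the current value from the target or comes from a value that already fits well. The ellipsoid method then finds such a value.

Several ingredients are borrowed.

- Sample compression is due to Littlestone and Warmuth (1986). Ashtiani et al. (2020) used it for density estimation.
- Compression of convex constraints appears in Calafiore and Campi (2005) and, with minimum-norm points, in Daniely and Shalev-Shwartz (2014).
- Repeated removal of supporting constraints is studied by Romao, Papachristodoulou and Margellos (2023).
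- Grouping observations into blocks is a classical device of Le Cam.
- Our final selection uses the test statistic of Baraud and Birgé (2018).

The new part is the layered tempering and the inequality that makes it usable in a cutting-plane method (Lemma 6).

Section 2 contains the main theorem, the estimator and an example in which the usual procedures fail. Section 3 treats regression and explains why the approximation term is a Kullback–Leibler divergence. Section 4 contains the proofs.

## 2. Density estimation

### 2.1. Theorem

The first assumption concerns the models.

**Assumption 1.** Each $\Theta_j$ is compact and convex, and each $f_{\theta,j}$ is a positive probability density. For every $z$, the function $\theta\mapsto\log f_{\theta,j}(z)$ is concave and $\Lambda_j(z)$-Lipschitz on $\Theta_j$, where $\Lambda_j$ is measurable with values in $[1,\infty)$.

No moment of $\Lambda_j$ is required to be finite. The second assumption describes how the models are presented.

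**Assumption 2.** We know $R_j\ge1$ such that $\Theta_j$ lies between the Euclidean balls of radii $1/R_j$ and $R_j$ centered at $0$. Measurable subroutines return $\Lambda_j(z)$, the value of $\log f_{\theta,j}(z)$ and a supergradient in $\theta$. Another subroutine either confirms that a point lies in $\Theta_j$ or returns a hyperplane separating it from $\Theta_j$.

An *operation* is a subroutine call, a comparison, a real arithmetic operation, or an evaluation of $\sqrt{\cdot}$, $\exp$ or $\log$. This is the usual model for convex programming [Ben-Tal and Nemirovski (2001)]. Taking an integer part is not counted as one operation; it is done by bisection.

**Theorem 1.** *Suppose that $J$ is finite and Assumptions 1 and 2 hold. There are an absolute constant $C$ and a nonrandomized estimator $\hat f\in\bigcup_j\mathcal F_j$ with the following properties.*

*(a) The number of operations is bounded by a fixed polynomial in $n$, $|J|$, $\max_jm_j$, $\max_j\log R_j$ and $\max_{j,l}\log\Lambda_j(Z_l)$.*

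*(b) For every $f_*$, $j\in J$, $\beta\in\Theta_j$ and $\xi>0$, with probability at least $1-e^{-\xi}$,*
$$
nh^2(\hat f,f_*)\le C\,(\Delta_++m_j^*+C_j+\xi),\qquad 
\Delta=\sum_{l\le n/2}\log\frac{f_*(Z_l)}{f_{\beta,j}(Z_l)} . \tag{1}
$$

*(c) For every $f_*$,*
$$
Eh^2(\hat f,f_*)\le C\min_{j\in J}\Big\{\inf_{\beta\in\Theta_j}D(f_*\|f_{\beta,j})+\frac{m_j^*+C_j}{n}\Big\}. \tag{2}
$$

The proof is in Section 4.2.

Note:

1. For a single model containing $f_*$, (1) reads $h^2\le C(m^*+\xi)/n$. The normal location model shows that no general bound of smaller order than $m/n$ is possible for $n\ge m$.
2. We do not know whether $\log^*m$ can be removed in polynomial time. The proof uses it only to control the running time; see the end of Section 4.2. The algorithm is polynomial, but we do not claim that it is practical.
3. The theorem covers log-linear models $\log f_\theta=\theta'B-\psi(\theta)$ for any bounded basis $B$, provided $\psi$ and its gradient can be evaluated. One can take $\Lambda=1+2\sup_z|B(z)|$. Apart from approximation error, the basis enters (2) only through its size.

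The estimator is not a posterior, but it supplies tests. Consequently, for these models, sieve posteriors need no covering condition such as Assumption 1 of Huang (2004). Let $V(f\|g)=\int f\log^2(f/g)\,d\mu$.

**Corollary 1.** *Let $J$ be countable and let Assumptions 1 and 2 hold. Let $\Pi=\sum_ja_j\pi_j$ be a prior in which $\pi_j$ is any probability measure on $\Theta_j$, and suppose that $\sum_ja_je^{\gamma(m_j^*+C_j)}<\infty$ for some $\gamma>0$. If $n\varepsilon_n^2\to\infty$ and*
$$
\Pi\{f:\max(D(f_*\|f),V(f_*\|f))\le\varepsilon_n^2\}\ge e^{-n\varepsilon_n^2},
$$
*then $\Pi(h(f,f_*)>c_\gamma\varepsilon_n\mid Z_1,\dots,Z_n)\to0$ in probability, where $c_\gamma$ depends only on $\gamma$.*

### 2.2. The estimator

The first $n'=\lfloor n/2\rfloor$ observations produce candidates, and the other $n''=n-n'$ choose among them. Until Step 4 we fix a model, drop the index $j$ and put $d=m+1$. We use two standard tools, stated in the form needed here. The oscillation of a function is its supremum minus its infimum on $\Theta$.

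**Lemma 1.** *Let $U\ge1$.*

*(a) Suppose that a rule assigns to each $\theta\in\Theta$ a concave function $H_\theta$ on $\Theta$, of oscillation at most $U$, and a supergradient of $H_\theta$ at $\theta$. In $\lceil2md\log(2UR^2)\rceil$ steps or fewer, the ellipsoid method produces a finite set $Q\subset\Theta$ such that*
$$
\max_{\theta\in Q}\{H_\theta(\theta)-H_\theta(\beta)\}\ge-1\quad\text{for every }\beta\in\Theta .
$$

*(b) Let $\varphi_i$, $i\in A$, be finitely many continuous convex functions on $\Theta$, of oscillation at most $U$. Put $v(I)=\min_\Theta\max_{i\in I}\varphi_i$. Some nonempty $I\subset A$ with $|I|\le d$ has $v(I)=v(A)$. For $0<\epsilon\le1$, a nonempty $I\subset A$ with $|I|\le d$ and $v(I)\ge v(A)-\epsilon$ can be found from values and subgradients, in a number of operations polynomial in $|A|$, $m$ and $\log(UR/\epsilon)$.*

Steps 1–3 below are carried out for every power of two $N$ with
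$$
128m^*\le N\le n'. \tag{3}
$$
Divide the first $n'$ observations into $N$ blocks whose sizes differ by at most one. With $f_0$ the model density at $\theta=0$, put
$$
u_i(\theta)=\sum_{l\in\text{block }i}\log\frac{f_\theta(Z_l)}{f_0(Z_l)},\qquad 
\bar\Lambda=\max_{l\le n'}\Lambda(Z_l),\qquad G=2nR\bar\Lambda .
$$
Each $u_i$ is concave. Its Lipschitz constant, absolute value and oscillation are all at most $G$. Define
$$
T_0=G,\qquad T_{k+1}=\max(1,\log_2T_k),\qquad 
K=\begin{cases}\log^*G,&N>T_3,\\ 3,&N\le T_3.\end{cases}
$$

*Compression.* For nonempty $A\subset\{1,\dots,N\}$ and $t\in\mathbb Z^A$, let $x_{A,t}$ be the unique minimizer over $\Theta$ of
$$
\Phi_{A,t}(x)=\max_{i\in A}\big\{|x|^2+R^2(t_i-u_i(x))_+\big\}.
$$
Strong convexity gives
$$
\Phi_{A,t}(x)\ge\Phi_{A,t}(x_{A,t})+|x-x_{A,t}|^2,\qquad x\in\Theta. \tag{4}
$$
Minimizing to accuracy $G^{-2}$ therefore yields a point $\tilde x_{A,t}\in\Theta$ within distance $1/G$ of $x_{A,t}$.

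To *compress* a pair $(\theta,A)$, set $t_i=\lfloor u_i(\theta)\rfloor$ for $i\in A$. Then apply Lemma 1(b), with $\epsilon=G^{-2}$, to the functions inside the maximum. The result is a set $I\subset A$ with $|I|\le d$, together with the points $x_{I,t}$ and $\tilde x_{I,t}$.

**Step 1 (layers).** Given $\theta\in\Theta$, let $A_0=\{1,\dots,N\}$. For $k=0,\dots,K-1$, compress $(\theta,A_k)$ to obtain $I_k$, and set $A_{k+1}=A_k\setminus I_k$. Define the tempered log-likelihood
$$
H_\theta(x)=\frac1N\sum_{k=0}^K\lambda_k\sum_{i\in A_k}u_i(x),\qquad \lambda_k=\frac{2^{k-K}}{T_k}. \tag{5}
$$
Since $\sum_k\lambda_k\le2$, its oscillation is at most $2G$.

**Step 2 (search).** Apply Lemma 1(a) to the rule (5). Then apply Lemma 1(b), with $\epsilon=1$, to the convex functions $x\mapsto H_\theta(\theta)-H_\theta(x)$, $\theta\in Q$. This leaves a set $Q'\subset Q$ of at most $d$ points such that
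$$
\max_{\theta\in Q'}\{H_\theta(\theta)-H_\theta(\beta)\}\ge-2\quad\text{for every }\beta\in\Theta. \tag{6}
$$

**Step 3 (candidates).** Treat each $\theta\in Q'$ as follows, writing $A$ for its set $A_K$.

If $N>T_3$, compress $(\theta,A)$ and take $\tilde x_{I,t}$ as a candidate.

If $N\le T_3$, there are so few blocks that enumeration is affordable. Form
$$
\mathcal X=\big\{\tilde x_{A,t}:t\in\mathbb Z^A,\ |t_i-u_i(\theta)|\le129T_3^2\text{ for all }i\in A\big\}.
$$
Call $\hat x\in\mathcal X$ *unbeaten* if, for every $x\in\mathcal X$, at most $3N/16$ indices $i\in A$ satisfy $u_i(x)>u_i(\hat x)+153$. If there is an unbeaten point, take the first one. For every $B\subset A$ with $|B|\ge N/2$, compress $(\hat x,B)$ and take the resulting $\tilde x_{I,t}$ as a candidate.

**Step 4 (selection).** Pool the candidate densities from all $j$ and $N$. Give a candidate $g$ obtained from $(j,N)$ the penalty $\Gamma(g)=C_j+2N$. Put
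$$
S(g,g')=\frac1{32}\sum_{l>n'}\frac{\sqrt{g'}-\sqrt g}{\sqrt{g'}+\sqrt g}(Z_l).
$$
The estimator $\hat f$ is the first candidate that minimizes
$$
\operatorname{crit}(g)=\Gamma(g)+\max_{g'}\{S(g,g')-\Gamma(g')\}.
$$
If there are no candidates, $\hat f$ is a fixed member of one of the models.

### 2.3. Example: maximum likelihood and the flat prior

The natural polynomial-time procedures are to maximize the likelihood or to sample from the log-concave posterior given by Lebesgue measure on $\Theta$. Neither satisfies a bound like (2).

Let the sample space be $\{+,-\}\cup\mathbb R$, with counting measure on the two symbols and Lebesgue measure on the line. For $n\ge25$, let
$$
\Theta=\{\theta\in\mathbb R^3:0\le\theta_1\le1,\ e^{n\theta_1}\le\theta_2\le e^n,\ |\theta_3|\le e^n\},\qquad 
\delta(\theta)=\frac{e^{n\theta_1}}{n\theta_2},
$$
$$
f_\theta(\pm)=(1-\delta(\theta))\frac{2\pm\theta_1}{4},\qquad 
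f_\theta(y)=\frac1{2n}\exp(n\theta_1-|\theta_2y-\theta_3|),\quad y\in\mathbb R .
$$

**Lemma 2.** *After a translation of $\Theta$, this model satisfies Assumptions 1 and 2 with $R=2e^n$, $\Lambda(\pm)=3$ and $\Lambda(y)=n+1+|y|$. Let $f_*=f_{(0,1,0)}$. With probability at least $1/10$, both of the following hold:*

- *every maximum likelihood estimator has $h^2(f_{\hat\theta},f_*)\ge1/200$;*
- *the posterior from the uniform prior gives $\{h^2(f_\theta,f_*)<1/200\}$ mass at most $8e^{-(n-4)/8}$.*

For the same model, Theorem 1 gives risk $O(1/n)$ with an expected number of operations polynomial in $n$.

## 3. Regression

### 3.1. Theorem

Now $Z_l=(X_l,Y_l)$, and the law $\mu_X$ of $X_l$ is arbitrary and unknown. Conditional densities with respect to a measure $\nu$ are densities with respect to $\mu=\mu_X\times\nu$. Thus $h^2$ and $D$ become averages over $\mu_X$ of their conditional versions. Let $J$ be finite and let each $\Theta_j$ be the ball of radius $R\ge1$ centered at $0$. The feature maps $B_j$ below are arbitrary measurable maps into $\mathbb R^{m_j}$ that can be evaluated.

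**Theorem 2.** *There is an absolute constant $C$ for which the following hold.*

*(a) Let $\mathcal Y$ be finite and $f_{\theta,j}(y\mid x)\propto\exp\{\theta'B_j(x,y)\}$ for $y\in\mathcal Y$. Then $\hat f$ satisfies (1) and (2) for every law of $(X,Y)$. The number of operations is polynomial in $n$, $|J|$, $|\mathcal Y|$, $\max_jm_j$, $\log R$ and $\max_{j,l,y}\log(1+|B_j(X_l,y)|)$.*

*(b) Let $Y=g_*(X)+\sigma\varepsilon$, where $\sigma>0$ is known and $\varepsilon$ is standard normal and independent of $X$. There is an estimator $\hat g=\hat\theta'B_{\hat\jmath}$ such that*
$$
E\int\min\{(\hat g-g_*)^2,\sigma^2\}\,d\mu_X\le 
C\min_j\Big\{\inf_{|\theta|\le R}\|\theta'B_j-g_*\|_{L_2(\mu_X)}^2+\sigma^2\frac{m_j^*+C_j}{n}\Big\}.
$$
*The number of operations is polynomial in $n$, $|J|$, $\max_jm_j$, $\log R$ and $\max_{j,l}\log\{1+(|Y_l|+|B_j(X_l)|)/\sigma\}$.*

Part (a) includes logistic regression. Its estimation term does not involve the design, the number of labels, the size of the features or $R$. In particular, the true conditional probabilities may be arbitrarily close to $0$ or $1$.

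### 3.2. The approximation term

The bounds for $\rho$-estimators have $h^2$ in place of $D$. Known hardness results for halfspaces show that this should not be expected of an efficient estimator taking values in the model.

**Lemma 3.** *Consider logistic regression with an intercept, covariates in $\{-1,1\}^m$ and $|\theta|\le R$. Suppose that a randomized Turing machine, running in time polynomial in $n$, $m$ and $\log R$, returns $\hat\theta$ such that*
$$
Eh^2(f_{\hat\theta},f_*)\le c\Big\{\inf_{|\theta|\le R}h^2(f_\theta,f_*)+\frac{m^c}{n}\Big\}
$$
*for every law of $(X,Y)$, where $c$ is a constant. Then $\mathrm{RP}=\mathrm{NP}$.*

## 4. Proofs

### 4.1. Proof of Lemma 1

We use the following fact; see Grötschel, Lovász and Schrijver (1988), Chapter 3.

**Fact 1.** If an ellipsoid in $\mathbb R^m$ is cut by a hyperplane through its center, either half lies in an ellipsoid whose volume is smaller by a factor $e^{-1/(2m+2)}$ or better. The new ellipsoid can be computed in $O(m^2)$ operations.

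(a) Start from the ball of radius $R$. If the current center $\theta$ is outside $\Theta$, keep a half that contains the part of $\Theta$ still in the ellipsoid. Otherwise add $\theta$ to $Q$ and keep $\{x:g'(x-\theta)\ge0\}$, where $g$ is the given supergradient. If $g=0$, then $\theta$ maximizes $H_\theta$ and we stop.

After the stated number of steps, the volume is at most that of a ball of radius $1/(2UR)$. For any $\beta\in\Theta$, the set $(1-1/U)\beta+\Theta/U$ lies in $\Theta$ and has larger volume. Hence one of its points $x$ was discarded. This can only have happened at a center $\theta\in Q$. By concavity,
$$
H_\theta(\theta)\ge H_\theta(x)\ge H_\theta(\beta)-1 .
$$

Taking $H_\theta=-\varphi/\epsilon$ for all $\theta$ shows that a convex function $\varphi$ of oscillation at most $U$ can be minimized to accuracy $\epsilon$ in $O(m^2\log(2UR/\epsilon))$ steps.

(b) The convex sets $\{x\in\Theta:\varphi_i(x)<v(A)\}$, $i\in A$, have empty intersection. By Helly's theorem, some $d$ or fewer of them already have empty intersection. Their index set $I$ satisfies $v(I)=v(A)$.

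It follows that any index set with more than $d$ elements has an element whose deletion leaves $v$ unchanged. Estimate $v$ after each possible deletion, to accuracy $\epsilon/(2|A|)$, and make the deletion with the largest estimate. This lowers $v$ by at most $\epsilon/|A|$. Repeat until at most $d$ indices remain. $\square$

### 4.2. Proof of Theorem 1

We first count operations. We then show that Steps 1–3 produce a good candidate, and finally analyze the selection.

**Sizes and running time.** By (3), $d\le N/64$. We claim that
$$
Kd\le N/4. \tag{7}
$$
This is clear if $N\le T_3$. If $N>T_3$, then $K\le3+\log^*N$. Put $r=N/m\ge128(1+\log^*m)$. Since $N\le\max(r,m)^2\le2^{\max(r,m)}$, we have $\log^*N\le1+\log^*r+\log^*m$. Therefore
$$
\frac{4Kd}{m}\le(32+8\log^*m)+8\log^*r\le\frac r2+\frac r2,
$$
which is (7). In particular, all the sets $A_k$ have at least $3N/4$ elements.

Steps 1 and 2, and each compression, take polynomially many operations in $n$, $m$ and $\log G$, by Lemma 1. In the second case of Step 3 we have $T_3\ge N\ge128$, so $T_k=2^{T_{k+1}}$ for $k\le2$. The number of vectors $t$ is then at most
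$$
(258T_3^2+1)^N\le2^{T_3^2}\le2^{T_2}=\log_2G,
$$
and the number of sets $B$ is at most $2^N\le\log_2G$. Step 4 is quadratic in the number of candidates. This proves (a).

Each pair $(j,N)$ gives at most $d\,2^N\le e^N$ candidates. Hence
$$
\sum_ge^{-\Gamma(g)}\le1. \tag{8}
$$

**A favorable event.** Fix $j$, $\beta\in\Theta_j$ and $N$ satisfying (3). Write $h^2(\theta)=h^2(f_\theta,f_*)$ and $b=n'/(2N)$. Every block has at least $b$ observations. Put
$$
y_i=\sum_{l\in\text{block }i}\log\frac{f_*(Z_l)}{f_0(Z_l)},\qquad 
\ell_i(\theta)=u_i(\theta)-y_i,\qquad 
M(\theta,A)=\frac1N\sum_{i\in A}|\ell_i(\theta)| .
$$
The $y_i$ are finite almost surely and are used only in the analysis. Note that $\Delta=-\sum_i\ell_i(\beta)$. Let $P_*$ be the law of one observation.

**Lemma 4.** *There is an event $\Omega_N$, of probability at least $1-3e^{-N}$, on which the following hold.*

*(i) For all nonempty $I$, all $t\in\mathbb Z^I$ and all $S\subset\{1,\dots,N\}\setminus I$,*
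$$
\sum_{i\in S}\ell_i(x_{I,t})+2b|S|h^2(x_{I,t})\le6N+4\sum_{i\in I}\log(1+|t_i-\lfloor y_i\rfloor|). \tag{9}
$$

*(ii) If $\Delta\le N$, then $\sum_i|\ell_i(\beta)|\le5N$.*

*(iii) $P_*\{z:\Lambda(z)>\bar\Lambda\}\le N/n'$.*

*Proof.* (i) For fixed $\theta$, we have $Ee^{\ell_i(\theta)/2}\le e^{-bh^2(\theta)}$. Fix $I$, $S$ and $s\in\mathbb Z^I$, and put $t_i=\lfloor y_i\rfloor+s_i$. The exact minimizer $x_{I,t}$ is a measurable function of the blocks in $I$ alone. Conditioning on those blocks shows that
$$
W_{I,S,s}=\exp\Big\{\frac12\sum_{i\in S}\ell_i(x_{I,t})+b|S|h^2(x_{I,t})\Big\}
$$
has mean at most one.

Each index belongs to $I$, to $S$ or to neither, and $\sum_{s\in\mathbb Z}(1+|s|)^{-2}<3$. Hence
$$
E\sum_{I,S,s}W_{I,S,s}\prod_{i\in I}(1+|s_i|)^{-2}\le5^N .
$$
Outside an event of probability $e^{-N}$, the sum is at most $e^{3N}$, and then so is each term. Taking logarithms gives (9).

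(ii) We have $Ee^{\ell_i(\beta)_+}\le2$. Hence $\sum_i\ell_i(\beta)_+\le2N$ outside an event of probability $e^{-N}$. Now use $\sum_i|\ell_i(\beta)|=2\sum_i\ell_i(\beta)_++\Delta$.

(iii) We may assume that $q=N/n'<1$. Choose $\lambda$ with $P_*(\Lambda>\lambda)\le q\le P_*(\Lambda\ge\lambda)$. The claim holds if $\bar\Lambda\ge\lambda$, and this fails with probability at most $(1-q)^{n'}\le e^{-N}$. $\square$

Lemmas 5–8 are deterministic statements on $\Omega_N\cap\{\Delta\le N\}$. They therefore apply to points and sets chosen from the data.

**Lemma 5.** *Suppose that compressing $(\theta,A)$ gives $I$ and $t$. Then, for every $S\subset A\setminus I$,*
$$
\sum_{i\in S}\ell_i(\theta)+2b|S|h^2(x_{I,t})\le N\{12+4\log(1+M(\theta,A))\}. \tag{10}
$$

*Proof.* Since $\Phi_{A,t}(x_{A,t})\le\Phi_{A,t}(\theta)=|\theta|^2\le R^2$, we have
$$
u_i(x_{A,t})\ge t_i-1,\qquad i\in A. \tag{11}
$$
By (4) and the choice of $I$,
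$$
|x_{A,t}-x_{I,t}|^2\le\Phi_{I,t}(x_{A,t})-\Phi_{I,t}(x_{I,t})\le v(A)-v(I)\le G^{-2}. \tag{12}
$$
Thus $\ell_i(x_{I,t})\ge\ell_i(\theta)-3$ for every $i\in A$.

Next, $|t_i-\lfloor y_i\rfloor|\le1+|\ell_i(\theta)|$. Jensen's inequality gives
$$
\sum_{i\in I}\log(1+|t_i-\lfloor y_i\rfloor|)\le N\log2+N\log(1+M(\theta,A)).
$$
Substitute both bounds in (9) and use $3+6+4\log2<12$. $\square$

The next lemma is the main step. The misfit in one layer bounds the overfit in the next, but only through its logarithm. The same misfit enters $H_\theta$ linearly with the opposite sign, and the weights $\lambda_k$ balance the two effects.

**Lemma 6.** *For every $\theta\in\Theta$, with $A_K$ as in Step 1,*
$$
H_\theta(\theta)-H_\theta(\beta)\le121-\frac{M(\theta,A_K)}{T_K}. \tag{13}
$$

*Proof.* Put $M_k=M(\theta,A_k)$ and $F_k=N^{-1}\sum_{i\in A_k}\ell_i(\theta)$. By Lemma 4(ii) and $\sum_k\lambda_k\le2$,
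$$
H_\theta(\theta)-H_\theta(\beta)\le10+\sum_{k=0}^K\lambda_kF_k. \tag{14}
$$
Since $|\ell_i(\theta)-\ell_i(\beta)|\le G$, we have $F_0\le M_0\le G+5$. Hence
$$
F_0\le2G+10-M_0 .
$$
For $k<K$, apply (10) to $(\theta,A_k)$ with $S=\{i\in A_{k+1}:\ell_i(\theta)>0\}$. The identity $a=2a_+-|a|$ then gives
$$
F_{k+1}\le24+8\log(1+M_k)-M_{k+1}.
$$
Multiplying by the weights and summing,
$$
\sum_{k=0}^K\lambda_kF_k\le\lambda_0(2G+10)
+\sum_{k<K}\big[\lambda_{k+1}\{24+8\log(1+M_k)\}-\lambda_kM_k\big]-\lambda_KM_K. \tag{15}
$$
The first term is at most $7$, because $\lambda_0\le1/G$ and $G\ge2$.

For $\rho\ge1$ and $M\ge0$, we have $\log(1+M)\le\log\rho+M/\rho$. Take
$$
\rho=8\lambda_{k+1}/\lambda_k=16T_k/T_{k+1}.
$$
Then $\log\rho\le\log16+T_{k+1}\log2$. The $k$th bracket in (15) is therefore at most
$$
\lambda_{k+1}(24+8\log16+8T_{k+1}\log2)\le52\lambda_{k+1}T_{k+1}=52\cdot2^{k+1-K}.
$$
These bounds sum to less than $104$. Since $\lambda_K=1/T_K$, (14) and (15) give (13). $\square$

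By (6) and (13), some $\theta\in Q'$ satisfies
$$
M(\theta,A_K)\le123\,T_K. \tag{16}
$$
For the second case of Step 3 we need one more bound.

**Lemma 7.** *For every $x\in\Theta$, fewer than $N/8$ indices satisfy $\ell_i(x)>70$.*

*Proof.* Suppose that the set $A$ of these indices has $|A|\ge N/8$. Put $t_i=\lfloor y_i\rfloor+70$ for $i\in A$. Then $u_i(x)\ge t_i$, so (11) holds and $\ell_i(x_{A,t})\ge68$ on $A$.

Choose $I\subset A$ with $|I|\le d\le N/64$ and $v(I)=v(A)$. As in (12), $x_{I,t}=x_{A,t}$. The set $S=A\setminus I$ has at least $N/10$ elements, so (9) gives
$$
6.8N\le6N+\frac N{16}\log71 .
$$
This is false. $\square$

**Lemma 8.** *Some candidate $\tilde x$ obtained from $(j,N)$ satisfies $h^2(\tilde x)\le2200N/n'$.*

*Proof.* Let $\theta$ satisfy (16) and put $A=A_K$. We first show that Step 3 compresses a pair $(\hat x,B)$ with
$$
|B|\ge N/2,\qquad M(\hat x,B)\le236. \tag{17}
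$$
If $N>T_3$, then $T_K=1$. By (7) and (16), the pair $(\theta,A)$ has this property.

Suppose that $N\le T_3$. For $i\in A$, (16) and Lemma 4(ii) give
$$
|\lfloor u_i(\beta)\rfloor-u_i(\theta)|\le1+5N+123NT_3\le129T_3^2 .
$$
Thus $\mathcal X$ contains the point $x^\circ$ computed from $t_i=\lfloor u_i(\beta)\rfloor$. By the argument for (11), $\ell_i(x^\circ)\ge\ell_i(\beta)-3$ on $A$. Lemma 4(ii) then shows that $\ell_i(x^\circ)\ge-83$ for all but at most $N/16$ indices in $A$. Together with Lemma 7, this shows that $x^\circ$ is unbeaten.

Let $\hat x$ be the unbeaten point that is chosen. Comparing it with $x^\circ$ gives $\ell_i(\hat x)\ge-236$ for all but at most $N/4$ indices in $A$. By Lemma 7, $\ell_i(\hat x)\le70$ for all but at most $N/8$ indices. Since $|A|\ge N-3d\ge61N/64$, the set $B=\{i\in A:|\ell_i(\hat x)|\le236\}$ has at least $37N/64$ elements. This proves (17).

In either case, let $I$ and $t$ result from compressing the pair in (17). Write $x=x_{I,t}$ and $\tilde x=\tilde x_{I,t}$. Apply (10) with $S=B\setminus I$, which has at least $N/4$ elements. This gives
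$$
\frac{n'}4h^2(x)\le N(236+12+4\log237)\le270N .
$$

It remains to pass from $x$ to $\tilde x$. On $\mathcal E=\{z:\Lambda(z)\le\bar\Lambda\}$ we have $|\log f_{\tilde x}-\log f_x|\le\bar\Lambda/G\le1/(2n)$. Therefore
$$
\int\sqrt{f_{\tilde x}f_*}\,d\mu\ge1-h^2(x)-\frac1n-\int_{\mathcal E^c}\sqrt{f_xf_*}\,d\mu .
$$
The inequality $ac\le\frac32c^2+\frac12(a-c)^2$ bounds the last integral by $\frac32P_*(\mathcal E^c)+h^2(x)$. By Lemma 4(iii),
$$
h^2(\tilde x)\le2h^2(x)+\frac1n+\frac{3N}{2n'}\le\frac{2200N}{n'}.\qquad\square
$$

**Selection.** The next lemma is a finite version of the argument of Baraud and Birgé (2018). We include the proof for completeness.

**Lemma 9.** *Condition on the first $n'$ observations and fix a candidate $g$. With probability at least $1-e^{-\xi}$,*
$$
n''h^2(\hat f,f_*)\le48n''h^2(g,f_*)+512\{\Gamma(g)+\xi\}.
$$

*Proof.* For another candidate $g'$, write $h=h(g,f_*)$ and $h'=h(g',f_*)$. Put
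$$
\psi=\frac{\sqrt{g'}-\sqrt g}{\sqrt{g'}+\sqrt g},\qquad w=\frac{\sqrt g+\sqrt{g'}}2,\qquad s=\sqrt{f_*}.
$$
Then $|\psi|\le1$, $\int\psi w^2\,d\mu=0$ and $2\int\psi ws\,d\mu=h^2-h'^2$. Both $\|s-w\|_2$ and $\|\psi w\|_2$ are at most $(h+h')/\sqrt2$. Using $s^2=(s-w)^2+2ws-w^2$, we obtain
$$
E\psi\le h^2-h'^2+\tfrac12(h+h')^2\le\tfrac52h^2-\tfrac14h'^2 .
$$
The triangle inequality gives
$$
E\psi^2\le(\|\psi w\|_2+\|s-w\|_2)^2\le4(h^2+h'^2).
$$
Since $e^a\le1+a+a^2$ for $|a|\le1$, it follows that
$$
Ee^{S(g,g')}\le\exp\Big\{\frac{n''}{32}\Big(3h^2-\frac{h'^2}8\Big)\Big\}.
$$
By (8) and Markov's inequality, with probability at least $1-e^{-\xi}$,
$$
S(g,g')\le\xi+\Gamma(g')+\frac{n''}{32}\Big(3h^2-\frac{h'^2}8\Big)\quad\text{for all }g'.
$$
On this event, $\operatorname{crit}(g)\le\Gamma(g)+\xi+3n''h^2/32$. Since $S$ is antisymmetric,
$$
\operatorname{crit}(\hat f)\ge\Gamma(\hat f)-S(g,\hat f)-\Gamma(g)
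\ge\frac{n''h^2(\hat f,f_*)}{256}-\frac{3n''h^2}{32}-\xi-\Gamma(g).
$$
The lemma follows from $\operatorname{crit}(\hat f)\le\operatorname{crit}(g)$. $\square$

**Conclusion.** Fix $j$, $\beta$ and $\xi$. The events $\Omega_N$, for the powers of two $N\ge\xi+3$ that satisfy (3), hold simultaneously outside an event of probability at most
$$
\sum_{N\ge\xi+3}3e^{-N}\le e^{-\xi}/2 .
$$
Now let $N$ be the smallest power of two that is at least $\max(128m_j^*,\Delta,\xi+3)$.

If $N>n'$, then (1) follows from $h^2\le1$ and $n'\ge n/3$. Otherwise Lemma 8 gives a candidate $g$ with $h^2(g,f_*)\le2200N/n'$ and $\Gamma(g)=C_j+2N$. Lemma 9, applied with $\xi+1$, proves (1).

For (c), integrate (1) over $\xi$. Since $P(\Delta<-a)\le e^{-a}$ for $a>0$, we have $E\Delta_+\le n'D(f_*\|f_{\beta,j})+1$. Minimizing over $j$ and $\beta$ gives (2), after enlarging $C$. $\square$

The factor $1+\log^*m$ in (3) was used only to prove (7) when $N>T_3$. The risk analysis remains valid for any larger value of $G$. If $G$ is increased until $T_3\ge n$, then $m^*$ can be replaced by $m$, but the running time is no longer polynomial.

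### 4.3. Proof of Corollary 1

Put $a=5/\gamma$ and $J_n=\{j:m_j^*+C_j\le an\varepsilon_n^2\}$. This set is finite because $\sum_je^{-C_j}\le1$. The assumption on the $a_j$ gives $\sum_{j\notin J_n}a_j=O(e^{-5n\varepsilon_n^2})$. For large $n$, the neighborhood in the prior mass condition therefore contains some $f_{\beta,j}$ with $j\in J_n$. For this $\beta$, Chebyshev's inequality gives $P(\Delta>2n\varepsilon_n^2)\to0$.

Apply Theorem 1 to $J_n$ with $\xi=5n\varepsilon_n^2$. Let $c_\gamma=2\sqrt{C(7+a)}$, and let $\phi_n$ be the indicator of $h(\hat f,f_*)>c_\gamma\varepsilon_n/2$. Then $E_{f_*}\phi_n\to0$. If $f\in\bigcup_{j\in J_n}\mathcal F_j$ and $h(f,f_*)>c_\gamma\varepsilon_n$, then (1), with $f$ as the true density, gives $E_f(1-\phi_n)\le e^{-5n\varepsilon_n^2}$.

Let $U_n$ and $V_n$ be the integrals of $\prod_l(f/f_*)(Z_l)$ with respect to $\Pi$, over $\{h(f,f_*)>c_\gamma\varepsilon_n\}$ and over all $f$, respectively. By Fubini's theorem, $E_{f_*}(1-\phi_n)U_n=O(e^{-5n\varepsilon_n^2})$. By Lemma 8.1 of Ghosal, Ghosh and van der Vaart (2000), the prior mass condition implies that $V_n\ge e^{-3n\varepsilon_n^2}$ with probability at least $1-1/(n\varepsilon_n^2)$. Hence $U_n/V_n\to0$ in probability. $\square$

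### 4.4. Proof of Lemma 2

The density $f_\theta$ gives the line mass $\delta(\theta)\le1/n$. The function $\delta$ is log-convex, hence convex, so $\log(1-\delta)$ is concave. The remaining terms of $\log f_\theta$ are plainly concave, and differentiation gives the Lipschitz bounds. The set $\Theta$ lies between the balls of radii $1/4$ and $2e^n$ centered at $(1/4,e^n/2,0)$. All the subroutines have closed forms.

Consider the event that exactly one observation $y$ is real, that $|y|\le1$, and that the counts of the two symbols satisfy $n_+\ge n_-$. Its probability is at least $e^{-1}(1-e^{-1})/2>1/10$. On this event the log-likelihood is, up to a constant,
$$
L(\theta)=q(\theta_1)-|\theta_2y-\theta_3|+(n-1)\log(1-\delta(\theta)),
$$
where
$$
q(a)=na+n_+\log(2+a)+n_-\log(2-a).
$$
The last term of $L$ lies in $[-1,0]$, and $q'\ge n-n_-\ge n/2$ on $[0,1]$. With $\theta^\circ=(1,e^n,e^ny)$, we obtain
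$$
L(\theta^\circ)-L(\theta)\ge n/4-1\quad\text{whenever }\theta_1\le1/2 .
$$
Every maximizer therefore has $\theta_1>1/2$.

On $\{\theta_1\le1/2\}$, the map $\theta\mapsto(\theta+\theta^\circ)/2$ raises $L$ by at least $(n-4)/8$, and its Jacobian is $1/8$. So this set has posterior mass at most $8e^{-(n-4)/8}$.

Finally, if $\theta_1>1/2$, then $f_\theta(+)-f_*(+)\ge(1-1/n)\frac58-\frac12\ge\frac1{10}$. Total variation distance is at most $\sqrt2\,h$, so $h^2(f_\theta,f_*)\ge1/200$. $\square$

### 4.5. Proof of Theorem 2

The estimator uses the densities only at the observed points, so it does not need to know $\mu_X$.

In (a), $\log f_{\theta,j}(y\mid x)$ is a linear function minus a convex one. Assumptions 1 and 2 hold with $\Lambda_j(x,y)=1+2\max_{y'}|B_j(x,y')|$, and Theorem 1 applies.

In (b), use the conditional densities $N(\theta'B_j(x),\sigma^2)$ and
$$
\Lambda_j(x,y)=1+|B_j(x)|\,(|y|+R|B_j(x)|)/\sigma^2 .
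$$
For a regression function $g$,
$$
D=\frac{\|g-g_*\|_{L_2(\mu_X)}^2}{2\sigma^2},\qquad 
h^2=\int\big\{1-e^{-(g-g_*)^2/(8\sigma^2)}\big\}\,d\mu_X .
$$
Since $1-e^{-a/8}\ge\min(a,1)/9$ for $a\ge0$, the claim follows from (2). $\square$

### 4.6. Proof of Lemma 3

We use the following result of Guruswami and Raghavendra (2009).

**Fact 2.** Fix any small $\epsilon>0$. Given a list of labeled points in $\{-1,1\}^m$, it is NP-hard to distinguish the case in which some halfspace errs on at most a fraction $\epsilon$ of the list from the case in which every halfspace errs on at least a third of it.

Let $P_*$ be the uniform distribution on the list, and suppose that the first case holds. Let $P_w$ have the same covariate law, with labels given by the good halfspace. Then $\mathrm{TV}(P_*,P_w)\le\epsilon$.

A halfspace on the cube has a representation with margin at least one and integer weights of size $2^{O(m\log m)}$ [Muroga (1971)]. After scaling, we obtain a logistic law within total variation distance $\epsilon$ of $P_w$, with $\log R$ polynomial in $m$. Since $h^2\le\mathrm{TV}$, the infimum in the lemma is at most $2\epsilon$.

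Run the machine on $n=\lceil m^c/\epsilon\rceil$ draws from $P_*$. With probability at least $2/3$ we have $h^2(f_{\hat\theta},f_*)\le9c\epsilon$, and hence
$$
\mathrm{TV}(P_{\hat\theta},P_w)\le\epsilon+\sqrt{18c\epsilon}.
$$
Wherever the halfspace defined by $\hat\theta$ disagrees with the good one, the two conditional laws differ by at least $1/2$ in total variation. Its error on the list is therefore at most $3\epsilon+2\sqrt{18c\epsilon}$, which is less than $1/3$ for small $\epsilon$. This error can be computed exactly, and in the second case it is never less than $1/3$. We have thus decided an NP-hard problem in randomized polynomial time with one-sided error. $\square$

## References

Ashtiani, H., Ben-David, S., Harvey, N., Liaw, C., Mehrabian, A. and Plan, Y. (2020). Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes. *J. ACM* **67**.

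Baraud, Y. and Birgé, L. (2018). Rho-estimators revisited: General theory and applications. *Ann. Statist.* **46**.

Baraud, Y., Birgé, L. and Sart, M. (2017). A new method for estimation and model selection: $\rho$-estimation. *Invent. Math.* **207**.

Baraud, Y. and Chen, J. (2022). Robust estimation of a regression function in exponential families. arXiv:2011.01657.

Ben-Tal, A. and Nemirovski, A. (2001). *Lectures on Modern Convex Optimization*. SIAM.

Birgé, L. (2006). Model selection via testing: An alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* **42**.

Calafiore, G. and Campi, M. C. (2005). Uncertain convex programs: Randomized solutions and confidence levels. *Math. Program.* **102**.

Compton, S. and Li, J. (2026). Density estimation for Hellinger via minimum-distance estimators: Mixtures of Gaussians, log-concave, and more. arXiv:2606.11469.

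Compton, S., Lugosi, G., Mourtada, J., Qian, J. and Zhivotovskiy, N. (2026). Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142.

Daniely, A. and Shalev-Shwartz, S. (2014). Optimal learners for multiclass problems. *Proc. COLT*.

Diakonikolas, I., Kane, D. and Tzamos, C. (2021). Forster decomposition and learning halfspaces with noise. *Proc. NeurIPS*.

Foster, D., Kale, S., Luo, H., Mohri, M. and Sridharan, K. (2018). Logistic regression: The importance of being improper. *Proc. COLT*.

Gao, C. and Zhou, H. H. (2016). Rate exact Bayesian adaptation with modified block priors. *Ann. Statist.* **44**.

Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* **28**.

Grötschel, M., Lovász, L. and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

Guruswami, V. and Raghavendra, P. (2009). Hardness of learning halfspaces with noise. *SIAM J. Comput.* **39**.

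Hoffmann, M., Rousseau, J. and Schmidt-Hieber, J. (2015). On adaptive posterior concentration rates. *Ann. Statist.* **43**.

Huang, T.-M. (2004). Convergence rates for posterior distributions and adaptive estimation. *Ann. Statist.* **32**. arXiv:math/0410087.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* **1**.

Littlestone, N. and Warmuth, M. (1986). Relating data compression and learnability. Technical report, Univ. California, Santa Cruz.

Muroga, S. (1971). *Threshold Logic and Its Applications*. Wiley.

Romao, L., Papachristodoulou, A. and Margellos, K. (2023). On the exact feasibility of convex scenario programs with discarded constraints. *IEEE Trans. Automat. Control* **68**.

Shen, X. and Wasserman, L. (2001). Rates of convergence of posterior distributions. *Ann. Statist.* **29**.

Spokoiny, V. (2012). Parametric estimation. Finite sample theory. *Ann. Statist.* **40**.

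Yang, Y. and Barron, A. R. (1998). An asymptotic property of model selection criteria. *IEEE Trans. Inform. Theory* **44**.
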